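\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{The Asymptotic Long-Run Capacity of Private Information Retrieval with Request-Independent Coded Prefetching When at Most Half of the Databases Collude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of an unending sequence of requests from a library of $K$ long messages replicated on $N$ databases, any $T$ of which may collude. The user has a cache of size $M$ messages, which may hold any privately chosen function of the library and may be refreshed at any time. The cache is filled from the same databases, and every downloaded symbol is charged. Suppose that the cache content does not depend on the requests, as is usual in cache-aided PIR, and that $N\geq 2T$. We prove that the long-run capacity is at least $\frac{K}{K-M}-\frac{T}{N}$ and exceeds this value by at most $\frac{T}{N(K-1)}$. For a fixed caching ratio $r=\frac{M}{K}$, it therefore tends to $\frac{1}{1-r}-\frac{T}{N}$ as $K$ grows. The converse covers nonlinear caches and answers. In this regime, the result answers a question of Tandon: a hidden cache remains better than a public one after its refreshing is paid for. If the cache may also depend on the requests, we prove the same limit for $N\geq 13T$. The converse also shows that in coded caching with $K$ files and $m\geq 2K-1$ users, the Maddah-Ali--Niesen scheme is exactly optimal among all codes for $M\geq K(m-K)/m$.
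\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, a user downloads one of $K$ messages from $N$ replicated databases while hiding which one it wants. For long messages, efficiency is measured by the rate, i.e., the number of desired symbols per downloaded symbol. Sun and Jafar showed that the largest rate, called the capacity, is $(1+\frac{T}{N}+\cdots+\frac{T^{K-1}}{N^{K-1}})^{-1}$ when any $T$ databases may collude \cite{SJ,SJcolluding}. For a large library this is $1-\frac{T}{N}$.

In this paper, we ask how much a cache of size $M=rK$ messages adds to this rate. The closest earlier works, which we describe for $T=1$, differ in what the databases know about the cache. Tandon \cite{Tandon} allows any function of the library to be cached, assumes that this function is public, and shows that the capacity is multiplied by $\frac{1}{1-r}$. References \cite{Kadhe,WBUunknown,WBUpartial} show that an uncoded cache which is wholly or partly hidden can be used to cancel interference. The gain can be large: for $r\geq\frac{1}{N}$, the scheme of \cite{WBUpartial} attains the rate $\frac{1}{1-r}$, which is optimal even without privacy. These schemes serve a single request, and their queries may disclose information about the cache. References \cite{Kadhe,CWJ,WUstorage} also study side information that must stay private, so that it can be used again. With $M$ cached full messages, the capacity is then that of PIR with $K-M$ messages \cite{CWJ}.

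Our starting point is the work of Wei, Banawan and Ulukus \cite{WBU}. They observe that side information has to come from somewhere, and that its natural source is the very databases from which it should be hidden. They ask for the best joint design of prefetching and retrieval. When the user prefetches full messages, they prove that the capacity of \cite{CWJ} is still attained. That capacity tends to $1-\frac{1}{N}$ as $K-M$ grows, so for a large library it gives no gain over having no cache.

These results leave the practical question open. A user makes many requests, may code its cache in any way, and must pay for whatever it downloads to keep the cache secret. Such a refreshing mechanism is discussed, but not constructed, in \cite{WBU}. Tandon \cite[Section~4]{Tandon} asks whether a hidden cache beats a public one when both retrieval and refreshing are charged, and what the optimal tradeoff is.

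We answer this question for large libraries under two assumptions: the cache content does not depend on the requests, and $T(1-r)\leq\frac{N}{2}$. The second assumption holds for every cache size if $N\geq 2T$, and in particular for two or more non-colluding databases. We show that the long-run capacity is then
\begin{align}
\frac{1}{1-r}-\frac{T}{N},
\end{align}
up to an additive error of at most $\frac{T}{N(K-1)}$. If $T(1-r)\leq\frac{N}{13}$, we obtain the same limit without the first assumption, so that the user may also store retrieved messages and adapt to its past requests.

The main difficulty is the converse. The induction of \cite{SJ,Tandon,WBU} conditions on the cache, which is not allowed when the queries are correlated with the secret choice of the cache. We instead compare many staggered request sequences. Privacy forces all of them to draw on the same stream of answers, and we arrange that they draw on disjoint parts of it. For achievability, we superimpose a coded caching scheme on a classical PIR scheme, so that each downloaded symbol serves both.

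Sequences of private requests have been studied in other models. Reference \cite{Kazemi} treats a single database and a user who keeps its earlier downloads. In cryptography, PIR with client preprocessing \cite{PPY,CK} uses hints that are consumed and rebuilt, and the lower bounds of \cite{ISW,HPY} concern the order of growth of the costs with a single server. Coded caching \cite{MAN} is solved for uncoded placement \cite{YMA} and within a factor of about two in general \cite{YMA2}. Our converse extends the exact large-cache bounds of \cite{Tian,KRJ} for that problem, which also use repeated and staggered demands.

\section{System Model}

There are $K\geq 2$ independent messages $W_1,\dots,W_K$, each uniform on $\F_q^L$. We measure entropy in $q$-ary symbols and write $W=W_{1:K}$, $[K]=\{1,\dots,K\}$, and $W_S=(W_k:k\in S)$. Each of $N$ databases stores $W$, and any $T$ of them may collude, where $1\leq T\leq N$. The cache size $M\in[0,K)$ need not be an integer. We put
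\begin{align}
r=\frac{M}{K},\qquad \bar r=1-r,\qquad \rho=\frac{T}{N}.
\end{align}
The user has private randomness $G$, independent of $W$. Like the indices of the cached messages in \cite{WBU}, $G$ is not counted as cache content.

Time is divided into periods $t=1,2,\dots$. The request sequence $\bm\theta=(\theta_1,\theta_2,\dots)$ is an arbitrary sequence in $[K]$, and the user learns $\theta_t$ at the start of period $t$. All entropies below are computed for a fixed $\bm\theta$, which we omit from the notation.

Let $Z_t$ be the cache content after period $t$, with $Z_0$ empty. In period $t$, the user sends to the $n$th database a query $Q_{n,t}$, which is a function of $(G,Z_{t-1},\theta_{1:t})$. The database returns an answer $A_{n,t}$ with
\begin{align}
H(A_{n,t}|Q_{n,t},W)=0. \label{answer}
\end{align}
Queries and answers take finitely many values. The answers $A_t=(A_{1,t},\dots,A_{N,t})$ carry both the retrieval traffic and the prefetching traffic. The new cache content $Z_t$ is a function of $(G,Z_{t-1},A_t,\theta_{1:t})$. All these functions may vary with $t$.

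For all $\bm\theta$ and $t$, we impose the memory constraint
\begin{align}
H(Z_t|G)\leq ML, \label{memory}
\end{align}
and the reliability constraint
\begin{align}
H(W_{\theta_t}|G,Z_{t-1},A_t)\leq \eta L, \label{reliability}
\end{align}
where $\eta>0$ is a tolerance. By Fano's inequality, \eqref{reliability} covers a vanishing probability of error. The privacy constraint is that, for every $t$ and every $\cT\subseteq[N]$ with $|\cT|=T$,
\begin{align}
\text{the distribution of }(Q_{\cT,1:t},A_{\cT,1:t},W)\text{ does not depend on }\bm\theta. \label{privacy}
\end{align}
There is no separate privacy constraint on the cache. The user may disclose as much about it as \eqref{privacy} permits.

The normalized download cost of period $t$ and the long-run cost are
\begin{align}
D_t=\frac{1}{L}\sum_{n=1}^N H(A_{n,t}),\qquad D=\limsup_{\tau\to\infty}\frac{1}{\tau}\sum_{t=1}^{\tau}D_t.
\end{align}
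By \eqref{privacy}, they do not depend on $\bm\theta$. A rate $R$ is achievable if, for every $\eta>0$, there are $q$, $L$ and a scheme satisfying \eqref{answer}--\eqref{privacy} with $1/D\geq R$.

A scheme has \textit{request-independent prefetching} if each $Z_t$, viewed as a function of $(G,W)$, is the same for all $\bm\theta$. This is the repeated form of the usual two-phase model, in which the cache is filled without regard to the request. The cache may still be secret, nonlinear, and different in every period. The \textit{long-run capacity} $C$ is the supremum of the rates achievable by such schemes. We write $C_{\rm ad}$ for the supremum over all schemes, including those that adapt the cache to the requests. Clearly $C\leq C_{\rm ad}$.

\section{Main Results}

\begin{theorem}\label{thm1}
Let $C_0=\frac{K}{K-M}-\frac{T}{N}$. For all parameters, the long-run capacity with request-independent prefetching satisfies $C\geq C_0$. If $T(1-r)\leq\frac{N}{2}$, and in particular if $N\geq 2T$, then
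\begin{align}
C_0\leq C\leq C_0+\frac{T}{N(K-1)}. \label{main}
\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
Fix $N$, $T$ and $r\in(0,1)$, and let $M=rK$. If $T(1-r)\leq\frac{N}{13}$, then
\begin{align}
\lim_{K\to\infty}C_{\rm ad}=\frac{1}{1-r}-\frac{T}{N}. \label{adexact}
\end{align}
Without this condition, we still have
\begin{align}
\limsup_{K\to\infty}C_{\rm ad}\leq\frac{1}{(1-r)^2}-\frac{T}{N}. \label{adgeneral}
\end{align}
\end{theorem}

Our last result concerns coded caching \cite{MAN}, which has no privacy constraint. There, each of $m$ users caches a function of the $K$ messages of size $ML$. Each user then requests one message, and a single broadcast must let all users decode. The load is the size of the broadcast divided by $L$, for the worst requests.

\begin{theorem}\label{thm3}
Let $m\geq 2K-1$ and $\frac{K(m-K)}{m}\leq M\leq K$. The optimal coded caching load, over all placements and deliveries, is the piecewise linear function of $M$ through the points
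\begin{align}
\left(\frac{Ki}{m},\ \frac{m-i}{i+1}\right),\qquad i=m-K,\dots,m. \label{MANpoints}
\end{align}
\end{theorem}

Section~\ref{sec:converse} proves the three converses, and Section~\ref{sec:ach} proves $C\geq C_0$. The points \eqref{MANpoints} and the segments between them are achieved by the scheme of \cite{MAN}.

\begin{remark}
Without privacy, the best rate is $\frac{1}{1-r}$. Under the conditions of Theorem~\ref{thm1}, privacy thus costs $\frac{T}{N}$ in rate for a large library, whatever the cache size. For $T=1$, the cost with a public cache is $\frac{1}{N(1-r)}$ \cite{Tandon}, which is larger for every $r>0$. For example, let $N=2$, $T=1$, $r=\frac12$ and $K\to\infty$. The rate is $\frac12$ with private full messages \cite{WBU} and $1$ with a public cache, while the long-run capacity is $\frac32$. The rate $2$, which \cite{WBUpartial} attains for one request, cannot be sustained by any request-independent refreshing mechanism.
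\end{remark}

\begin{remark}
For $M<K-1$, increasing $M$ by one increases $C_0$ by at least $\frac{1}{K-1}$. Hence the gap in \eqref{main} is worth at most one message of cache memory. The right hand side of \eqref{adgeneral} is $C_0$ at the caching ratio $2r-r^2$. Thus, for large libraries and any $N$ and $T$, no scheme gains more than ours would with a cache twice as large.
\end{remark}

\begin{remark}
Theorem~\ref{thm3} was known for the last two segments, $i\geq m-2$; see \cite{Tian} for $K=2$ and \cite{KRJ} for general $K$. It now holds for the last $K$ segments, which include all $M\geq\frac{K}{2}$ when $m=2K-1$. The range cannot be extended, since the scheme of \cite{YMA} lies strictly below the point \eqref{MANpoints} with $i=m-K-1$.
\end{remark}

\section{Converse Proof}\label{sec:converse}

Fix any scheme, a request sequence, and a period $u\geq 0$. For $k\in[K]$, $j\geq 0$ and $S\subseteq[K]$, define
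\begin{align}
h_t(k)&=\frac{1}{L}H(W_k|G,Z_t),\\
F(j,S)&=\frac{1}{L}H(W|G,Z_u,A_{u+1:u+j},W_S).
\end{align}
Thus, $F(j,S)$ is the uncertainty left to a user who starts with $Z_u$, remembers the next $j$ periods, and is given $W_S$. By causality, $h_t$ depends only on $\theta_{1:t}$, and $F(j,S)$ only on $\theta_{1:u+j}$. We have $0\leq h_t(k)\leq 1$ and $F(j,[K])=0$. Moreover, \eqref{memory} gives
\begin{align}
\sum_{k=1}^K h_t(k)\geq\frac{1}{L}H(W|G,Z_t)\geq K-M. \label{missing}
\end{align}

We measure the new information in the answers, as seen by the databases, by
\begin{align}
a(i,S)=\frac{1}{L\binom{N}{T}}\sum_{|\cT|=T}H(A_{\cT,u+i}|Q_{\cT,u+1:u+i},A_{\cT,u+1:u+i-1},W_S),\qquad i\geq 1. \label{adef}
\end{align}
This quantity involves neither $G$ nor the cache. By \eqref{privacy}, it is \textit{the same for every request sequence}. By \eqref{answer}, each entropy in \eqref{adef} equals the conditional mutual information between $W$ and $A_{\cT,u+i}$. For $i\leq\tau$, these are distinct terms of the chain rule expansion of $I(W;Q_{\cT,u+1:u+\tau},A_{\cT,u+1:u+\tau}|W_S)$, which is at most $H(W|W_S)$. Hence,
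\begin{align}
\sum_{i\geq 1}a(i,S)\leq K-|S|. \label{budget}
\end{align}

We first bound $F$ from below. When a message in $S$ is requested, part of the download must deliver that message again, and only the rest can reduce $F$.

\begin{lemma}[Interference bound]\label{lem1}
For all $j\geq 0$ and $S\subseteq[K]$,
\begin{align}
F(j,S)\geq K-M-\sum_{k\in S}h_u(k)-\sum_{t=u+1}^{u+j}\Big(D_t-\one\{\theta_t\in S\}\,h_{t-1}(\theta_t)+\eta\Big).
\end{align}
\end{lemma}

\begin{Proof}
We have $LF(0,S)=H(W|G,Z_u)-H(W_S|G,Z_u)$, so the case $j=0$ follows from \eqref{missing} and subadditivity. For $i\geq 1$, let $t=u+i$ and $X=(G,Z_u,A_{u+1:t-1},W_S)$. Then,
\begin{align}
L\big(F(i-1,S)-F(i,S)\big)=I(W;A_t|X)\leq H(A_t|X)\leq LD_t.
\end{align}
If $\theta_t\in S$, the last step can be improved to
\begin{align}
H(A_t|X)&\leq H(A_t|G,Z_{t-1},W_{\theta_t}) \label{l1a}\\
&=H(A_t|G,Z_{t-1})-H(W_{\theta_t}|G,Z_{t-1})+H(W_{\theta_t}|G,Z_{t-1},A_t)\\
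&\leq L\big(D_t-h_{t-1}(\theta_t)+\eta\big), \label{l1b}
\end{align}
where \eqref{l1a} holds because $X$ determines $Z_{t-1}$ and $W_{\theta_t}$, and \eqref{l1b} uses \eqref{reliability}. Summing over $i\leq j$ proves the lemma.
\end{Proof}

The next lemma bounds $F$ from above. It takes the place of the induction step of \cite{SJ,WBU}, and treats collusion with Han's inequality as in \cite{SJcolluding}.

\begin{lemma}[Induction lemma]\label{lem2}
For all $i\geq 1$ and $S\subseteq[K]$,
\begin{align}
F(i-1,S)\leq F(i,S\cup\{\theta_{u+i}\})+\frac{a(i,S)}{\rho}+\eta.
\end{align}
\end{lemma}

\begin{Proof}
With $t$ and $X$ as in the previous proof,
\begin{align}
L\big(F(i-1,S)-F(i,S\cup\{\theta_t\})\big)&=I(W;A_t,W_{\theta_t}|X)\\
&\leq H(A_t|X)+\eta L \label{l2a}\\
&\leq \frac{N}{T}\binom{N}{T}^{-1}\sum_{|\cT|=T}H(A_{\cT,t}|X)+\eta L \label{l2b}\\
&\leq \frac{L\,a(i,S)}{\rho}+\eta L, \label{l2c}
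\end{align}
where \eqref{l2a} uses \eqref{reliability}, \eqref{l2b} is Han's inequality \cite[Theorem~17.6.1]{CT} conditioned on $X$, and \eqref{l2c} holds because $X$ determines all queries of periods $u+1,\dots,t$.
\end{Proof}

We now apply Lemma~\ref{lem2} along $m$ different request sequences. Let $\pi$ be an ordering of $[K]$, and let $S_s=\{\pi(1),\dots,\pi(s)\}$. Choose integers $m\geq K$ and $0\leq\kappa\leq K-1$, and put $J=m-\kappa$. For $w\in[m]$, define
\begin{align}
j_w=\max\{w-\kappa,0\},\qquad s_w=K-\min\{w,\kappa\}.
\end{align}
These satisfy
\begin{align}
s_w-j_w=K-w,\qquad \sum_{w=1}^m j_w=\frac{J(J+1)}{2}, \label{identities}
\end{align}
and $s_w=K-\kappa$ whenever $j_w>0$.

\begin{lemma}[Packing lemma]\label{lem3}
For every request sequence, every $u$ and every ordering $\pi$,
\begin{align}
\sum_{w=1}^m F(j_w,S_{s_w})\leq\frac{\kappa(\kappa+1)}{2\rho}+m\kappa\eta. \label{packing}
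\end{align}
\end{lemma}

\begin{Proof}
Fix $w$. Keep the requests up to period $u+j_w$, and replace the next $K-s_w$ requests by $\pi(s_w+1),\dots,\pi(K)$. This changes neither $F(j_w,S_{s_w})$, by causality, nor $a$, by privacy. Applying Lemma~\ref{lem2} to the new sequence $K-s_w\leq\kappa$ times, and using $F(\cdot,[K])=0$, gives
\begin{align}
F(j_w,S_{s_w})\leq\frac{1}{\rho}\sum_{\ell=1}^{K-s_w}a(j_w+\ell,S_{s_w+\ell-1})+\kappa\eta. \label{diagonal}
\end{align}
Every term $a(i,S_s)$ in \eqref{diagonal} has $K-\kappa\leq s\leq K-1$ and $s-i=K-w-1$. Therefore, no pair $(i,s)$ occurs for two values of $w$. By \eqref{budget}, the sum of all the terms that occur is at most $\sum_{s=K-\kappa}^{K-1}(K-s)=\frac{\kappa(\kappa+1)}{2}$.
\end{Proof}

In Lemma~\ref{lem1}, the unknown entropies $h_t(k)$ appear with both signs. This reflects a tradeoff. Coding across messages makes the given messages $W_S$ more informative, but it also makes each repeated request more expensive. The next lemma shows that the second effect offsets the first once $m\geq 2K-1$. Expectations are taken over a random choice of the request sequence and the ordering, after all entropies have been computed for each fixed choice.

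\begin{lemma}\label{lem4}
Let $m\geq 2K-1$ and $p\geq 0$. Let $\bm\theta$ be random, and put $\phi_t=\E\big[\frac{1}{K}\sum_k h_t(k)\big]$. Suppose that for every $u$ there is a random ordering $\pi$, possibly dependent on $\bm\theta$, such that
\begin{align}
\E[h_u(\pi(k))]&=\phi_u, && k\in[K], \label{condA}\\
\E\big[\one\{\theta_t\in S_{K-\kappa}\}\,h_{t-1}(\theta_t)\big]&\geq\phi_{t-1}-p, && u<t\leq u+J. \label{condB}
\end{align}
Then,
\begin{align}
J(J+1)(D+p)+\frac{\kappa(\kappa+1)}{\rho}\geq m(m+1)\bar r-2m^2\eta. \label{key}
\end{align}
\end{lemma}

\begin{Proof}
Apply Lemma~\ref{lem1} to each term of \eqref{packing} and take expectations. Since $J(J+1)\leq 2mJ$, the terms in $\eta$ total at most $m^2\eta$, and we obtain
\begin{align}
\sum_{w=1}^m\Big(K-M-s_w\phi_u-\sum_{i=1}^{j_w}(D_{u+i}+p-\phi_{u+i-1})\Big)\leq\frac{\kappa(\kappa+1)}{2\rho}+m^2\eta. \label{window}
\end{align}
Average \eqref{window} over $u=0,\dots,\tau-1$, and let $\phi=\frac{1}{\tau}\sum_{u<\tau}\phi_u$. For each $i\leq J$, the average of $\phi_{u+i-1}$ differs from $\phi$ by at most $J/\tau$, and the average of $D_{u+i}$ is at most $D+o(1)$ as $\tau\to\infty$. By \eqref{identities}, the averaged left hand side is at least
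\begin{align}
m(K-M)+\frac{m(m+1-2K)}{2}\,\phi-\frac{J(J+1)}{2}(D+p)-o(1). \label{averaged}
\end{align}
The coefficient of $\phi$ is non-negative, and $\phi\geq\bar r$ by \eqref{missing}. Since $K-M=K\bar r$, the first two terms of \eqref{averaged} add up to at least $\frac{m(m+1)}{2}\bar r$. Letting $\tau\to\infty$ gives \eqref{key}.
\end{Proof}

We put \eqref{key} in closed form. Let $\lambda=\rho\bar r$ and $y=m\lambda$. Suppose that $y\leq K$, and choose $\kappa=\lceil y\rceil-1$. For $y\in[\kappa,\kappa+1]$,
\begin{align}
(m+1)y-\kappa(\kappa+1)\geq J(J+1)\,\frac{y}{m+1-y},
\end{align}
because the left side is affine in $y$, the right side is convex, and they agree at both endpoints. Multiplying \eqref{key} by $\rho$ and using this inequality yields
\begin{align}
D+p\geq\frac{y}{\rho(m+1-y)}-m^2\eta=\Big(C_0+\frac{\rho}{y}\Big)^{-1}-m^2\eta. \label{closed}
\end{align}
Below, $m$ and $\kappa$ never depend on the scheme, so we may let $\eta\to 0$ in these bounds.

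\subsection{Request-Independent Prefetching: Theorem~\ref{thm1}}

Draw $\pi$ uniformly at random, and let $\theta_t=\pi(1)$ for all $t$. Under request-independent prefetching, $h_t$ does not depend on $\bm\theta$. Since each $\pi(k)$ is uniform and $\pi(1)\in S_{K-\kappa}$, conditions \eqref{condA} and \eqref{condB} hold with $p=0$.

The hypothesis of the theorem is $\lambda\leq\frac12$. Take $m=\lfloor K/\lambda\rfloor$. Then $m\geq 2K$ and $K-1<y\leq K$, so \eqref{closed} gives $C\leq C_0+\frac{\rho}{K-1}$.

\subsection{Adaptive Caches: Theorem~\ref{thm2}}

An adaptive user defeats the previous argument by storing the repeated message. We therefore make the repetitions unpredictable. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[K]$. For a given $u$, let $\pi$ list the messages in the order of their first appearance in $\theta_{u+1},\theta_{u+2},\dots$. This ordering is uniform and independent of $\theta_{1:u}$, so \eqref{condA} holds.

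Since $\theta_t$ is independent of $\theta_{1:t-1}$, we have $\E[h_{t-1}(\theta_t)]=\phi_{t-1}$. Let $Y$ be the number of messages that are not requested in periods $u+1,\dots,u+J$. If $Y\geq\kappa$, all requests of these periods lie in $S_{K-\kappa}$. As $h_{t-1}\leq 1$, condition \eqref{condB} holds with $p=\Pr(Y<\kappa)$.

Let $\lambda\leq\frac{1}{13}$, $m=2K$ and $\kappa=\lceil 2K\lambda\rceil-1$. As $K\to\infty$,
\begin{align}
\frac{\E[Y]}{K}=\Big(1-\frac{1}{K}\Big)^{J}\to e^{-2(1-\lambda)},\qquad\frac{\kappa}{K}\to 2\lambda.
\end{align}
The function $e^{-2(1-\lambda)}-2\lambda$ is decreasing on $[0,1]$. It is positive at $\lambda=\frac{1}{13}$, since $e^{-24/13}>0.157>\frac{2}{13}$. Moreover, $Y$ is a sum of $K$ negatively correlated indicators, so its variance is at most $K$. Chebyshev's inequality gives $p\to 0$. Now \eqref{closed} with $y=2K\lambda$ gives $\limsup C_{\rm ad}\leq\frac{1}{\bar r}-\rho$. Together with $C_{\rm ad}\geq C\geq C_0$, this proves \eqref{adexact}.

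For \eqref{adgeneral}, take $m=K$, let $\pi$ be the identity, and for a given $u$ let $\theta_{u+i}=i$ for $i\in[K]$. Of the $s_w$ messages in $S_{s_w}$, the first $j_w$ can be decoded from $(G,Z_u,A_{u+1:u+j_w})$, and the other $K-w$ have entropy at most $(K-w)L$. Using \eqref{memory}, \eqref{reliability} and $F\geq 0$, we get
\begin{align}
F(j_w,S_{s_w})+\sum_{i=1}^{j_w}(D_{u+i}+\eta)\geq\max\{w-M,0\}.
\end{align}
The right hand sides sum to at least $\frac{(K-M)^2}{2}$. Applying Lemma~\ref{lem3} and averaging over $u$ gives
\begin{align}
J(J+1)D+\frac{\kappa(\kappa+1)}{\rho}\geq(K-M)^2-2K^2\eta.
\end{align}
Choose $\kappa=\lfloor\rho\bar r^2K\rfloor$. Letting $\eta\to 0$ and then $K\to\infty$, the resulting lower bound on $D$ tends to $\frac{\bar r^2}{1-\rho\bar r^2}$, which proves \eqref{adgeneral}.

\subsection{Coded Caching: Theorem~\ref{thm3}}

Here the $m$ users play the roles of the $m$ request sequences. Fix $0\leq\kappa\leq K-1$, an ordering $\pi$ of the messages, and a labeling of the users by $w\in[m]$. For $i\in[m]$, let $A_i$ be the broadcast that is sent when each user $w$ requests
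\begin{align}
\pi(K-w+i)\ \text{ if }\ w-\kappa<i\leq w,\qquad\text{and }\ \pi(1)\ \text{ otherwise}.
\end{align}

Lemmas~\ref{lem1} and \ref{lem2} use neither privacy nor the emptiness of $Z_0$. They therefore apply to each user, with its fixed cache, with $\rho=1$ and $u=0$, and with each $D_i$ at most the load $D$. The function $a(i,S)=\frac{1}{L}H(A_i|A_{1:i-1},W_S)$ is common to all users and satisfies \eqref{budget}. User $w$ requests $\pi(1)$ in the first $j_w$ broadcasts and then requests $\pi(s_w+1),\dots,\pi(K)$, so it satisfies \eqref{diagonal}. Hence \eqref{packing} holds when its $w$th term is evaluated with the cache of user $w$.

Apply Lemma~\ref{lem1} to each term, and average over all orderings and labelings. Every entropy $h$ is replaced by its mean $\phi\geq\bar r$ over users and messages. We arrive at \eqref{averaged} with $p=0$ and, as $\eta\to 0$, at
\begin{align}
(m-\kappa)(m-\kappa+1)D+\kappa(\kappa+1)\geq m(m+1)\Big(1-\frac{M}{K}\Big).
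\end{align}
This holds with equality at the points \eqref{MANpoints} with $i=m-\kappa$ and $i=m-\kappa-1$. As $\kappa$ runs from $0$ to $K-1$, we obtain all $K$ segments.

\section{Achievability Proof}\label{sec:ach}

The scheme runs in epochs of $B+1$ periods. In the first period of an epoch, the user downloads the whole library, which serves the current request, and computes a new secret cache from it. Rebuilding a state in this way is standard in PIR with client preprocessing \cite{PPY}. The cache then serves $B$ requests without being changed. We will show that $B$ can be made arbitrarily large at a fixed caching ratio, so that the cost of prefetching vanishes.

Each message is split into two layers. One is retrieved by the usual Reed--Solomon scheme for colluding databases, as in \cite{FGHK}. The other is retrieved by a form of the Maddah-Ali--Niesen delivery for linear combinations \cite{MAN,WSJTC}, using the ideas of virtual users \cite{WC} and one-time pads on the demands \cite{YT}. The new step is to add the answers of the two layers together, so that both are decoded from a single download.

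\subsection{Motivating Example: $N=2$ Databases, $T=1$, and One Cached Symbol per Message}

Let $\nu=1+2KB$. Index the coordinates of $\F_q^\nu$ by $0$ and by the triples $(b,k,l)\in[B]\times[K]\times[2]$. Message $W_k$ consists of two symbols $u_{k,1},u_{k,2}$ and a vector $\mathbf v_k\in\F_q^\nu$. The user draws a vector $\mathbf x$ with $x_0=1$ and all other entries uniform, and caches $\langle\mathbf x,\mathbf v_k\rangle$ for every $k$.

For the $b$th retrieval, with request $\theta$, the user draws uniform symbols $y_1,\dots,y_K$. Put $\mathbf s=\sum_k y_k\mathbf v_k$ and $z=\sum_{k,l}x_{b,k,l}u_{k,l}$. The user asks for the two vectors in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Answers in the $b$th retrieval for $N=2$, $T=1$.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Coordinate $i$ & DB1 & DB2\\ \hline
$0$ & $u_{\theta,1}-z+s_0$ & $u_{\theta,2}-z+s_0+v_{\theta,0}$\\ \hline
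$(b,k,l)$ & $u_{k,l}+s_i$ & $u_{k,l}+s_i+v_{\theta,i}$\\ \hline
all others & $s_i$ & $s_i+v_{\theta,i}$\\ \hline
\end{tabular}
\end{table}

The inner product of $\mathbf x$ with the answer of database $n$ is $u_{\theta,n}$ plus a combination of cached symbols. This yields $u_{\theta,1}$ and $u_{\theta,2}$. The difference of the two answers then yields $\mathbf v_\theta$. Each coefficient that depends on $\theta$ is masked by some $x_{b,k,l}$ or $y_k$ that appears in the queries of no other period. Hence, all $B$ requests are jointly private.

Each retrieval has rate $\frac{\nu+2}{2\nu}=\frac12+\frac{1}{\nu}$ at caching ratio $\frac{1}{\nu+2}$. This ratio shrinks as $B$ grows. To keep it fixed, we replace symbols and vectors by higher exterior powers.

\subsection{General Achievable Scheme}

Assume that $C_0>0$, since otherwise there is nothing to prove. Let $q\geq N$, and let $(c_{n,j})$ be an $N\times T$ Vandermonde matrix over $\F_q$ with distinct nodes, so that any $T$ of its rows are independent. Let
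\begin{align}
\mathcal I=[B]\times[T]\times[K]\times[N],\qquad\nu=1+|\mathcal I|,\qquad d=\lfloor r\nu\rfloor.
\end{align}
Let $e_0$ and $e_\alpha$, $\alpha\in\mathcal I$, be a basis of $\F_q^\nu$. Denote the $i$th exterior power of $\F_q^\nu$ by $\Lambda^i$. It has dimension $\binom{\nu}{i}$, and $\Lambda^{-1}=0$.

Given symbols $x_\alpha$, $\alpha\in\mathcal I$, let $\partial:\Lambda^i\to\Lambda^{i-1}$ be the contraction with $\partial e_0=1$ and $\partial e_\alpha=x_\alpha$. It is linear and obeys the product rule
\begin{align}
\partial(v\wedge P)=(\partial v)P-v\wedge\partial P,\qquad v\in\Lambda^1,\ P\in\Lambda^{i}. \label{product}
\end{align}
The vectors $f_\alpha=e_\alpha-x_\alpha e_0$ satisfy $\partial f_\alpha=0$. Every element of $\Lambda^i$ can be written uniquely as $P'+e_0\wedge P''$, where $P'$ and $P''$ involve only the $f_\alpha$, and $\partial$ maps it to $P''$. Therefore, the rank of $\partial$ on $\Lambda^i$ is
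\begin{align}
\binom{\nu-1}{i-1}=\frac{i}{\nu}\binom{\nu}{i}. \label{rank}
\end{align}

Message $W_k$ is split into $N$ blocks $U_{k,1},\dots,U_{k,N}\in\Lambda^{d-1}$ and $N-T$ blocks $V_{k,T+1},\dots,V_{k,N}\in\Lambda^d$. Thus,
\begin{align}
L=N\binom{\nu}{d-1}+(N-T)\binom{\nu}{d}, \label{length}
\end{align}
which is positive for large $B$. An epoch consists of the following steps.

\begin{enumerate}
\item \textit{Prefetching:} The user draws fresh independent uniform symbols $x_\alpha$ and downloads the library. It replaces its cache by $\partial U_{k,l}$ and $\partial V_{k,l}$ for all blocks. By \eqref{rank}, this takes at most $\frac{d}{\nu}KL\leq ML$ symbols. The content does not depend on the requests. Since it is linear in $W$, it can be accumulated as the library streams in.

\item \textit{Queries:} For the $b$th retrieval, with request $\theta$, the user draws fresh independent uniform symbols $y_{j,k,l}$. It sends to database $n$, for all $k\in[K]$, the coefficients
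\begin{align}
g_{n,k,l}&=\one\{k=\theta,\,l=n\}-\sum_{j=1}^T c_{n,j}\,x_{b,j,k,l}, && 1\leq l\leq N, \label{q1}\\
g'_{n,k,l}&=\one\{k=\theta,\,l=n\}+\sum_{j=1}^T c_{n,j}\,y_{j,k,l}, && T<l\leq N. \label{q2}
\end{align}

\item \textit{Answers:} Database $n$ returns the following element of $\Lambda^d$, where we drop the period index:
\begin{align}
A_n=\sum_{k=1}^K\sum_{l=1}^N\Big(g_{n,k,l}\,e_0+\sum_{j=1}^T c_{n,j}\,e_{b,j,k,l}\Big)\wedge U_{k,l}+\sum_{k=1}^K\sum_{l>T}g'_{n,k,l}V_{k,l}.
\end{align}
Substituting \eqref{q1} and \eqref{q2}, and setting $V_{\theta,n}=0$ for $n\leq T$, we obtain
\begin{align}
A_n&=e_0\wedge U_{\theta,n}+V_{\theta,n}+\sum_{j=1}^T c_{n,j}I_j, \label{aligned}\\
I_j&=\sum_{k=1}^K\sum_{l=1}^N f_{b,j,k,l}\wedge U_{k,l}+\sum_{k=1}^K\sum_{l>T}y_{j,k,l}V_{k,l}.
\end{align}

\item \textit{Decoding with the cache:} By \eqref{product} and $\partial f_\alpha=0$,
\begin{align}
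\partial I_j=-\sum_{k=1}^K\sum_{l=1}^N f_{b,j,k,l}\wedge\partial U_{k,l}+\sum_{k=1}^K\sum_{l>T}y_{j,k,l}\,\partial V_{k,l},
\end{align}
which the user can compute from its cache. Applying $\partial$ to \eqref{aligned} gives
\begin{align}
\partial A_n=U_{\theta,n}-e_0\wedge\partial U_{\theta,n}+\partial V_{\theta,n}+\sum_{j=1}^T c_{n,j}\,\partial I_j.
\end{align}
Every term on the right except the first is known. The user thus recovers $U_{\theta,n}$ for all $n$.

\item \textit{Decoding across databases:} The user subtracts $e_0\wedge U_{\theta,n}$ from each $A_n$. The first $T$ results determine $I_1,\dots,I_T$. Canceling these from the other $N-T$ results gives $V_{\theta,n}$ for all $n>T$. Hence, $W_\theta$ is decoded with zero error.
\end{enumerate}

To verify privacy, fix $\cT$ with $|\cT|=T$. For each $(b,k,l)$, the vector $(g_{n,k,l})_{n\in\cT}$ is a fixed shift of an invertible linear image of $(x_{b,j,k,l})_{j\in[T]}$. These $T$ symbols appear in no other coefficients. The same holds for $g'$ and $y$. Thus, for every $\bm\theta$, all coefficients that $\cT$ receives, over all periods and epochs, are independent, uniform, and independent of $W$. The prefetching queries are constant, and the answers are functions of the queries and $W$. This proves \eqref{privacy}.

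\subsection{Normalized Download Cost}

An epoch downloads $KL$ symbols for prefetching and $N\binom{\nu}{d}$ symbols in each of the next $B$ periods. By \eqref{length},
\begin{align}
\frac{L}{N\binom{\nu}{d}}=1-\frac{T}{N}+\frac{d}{\nu-d+1},
\end{align}
and therefore,
\begin{align}
D\leq\frac{K}{B+1}+\Big(1-\frac{T}{N}+\frac{d}{\nu-d+1}\Big)^{-1}.
\end{align}
As $B\to\infty$, we have $\frac{d}{\nu}\to r$, and the right hand side tends to $\big(1-\frac{T}{N}+\frac{r}{1-r}\big)^{-1}=\frac{1}{C_0}$. Hence $C\geq C_0$, which completes the proofs of Theorems~\ref{thm1} and \ref{thm2}.

\begin{remark}
The secret $(x_\alpha)$ has $\nu-1$ symbols, and each query has fewer than $2KN$ symbols. For $r>0$, both are negligible compared with $L$. The price is the message length, which is exponential in $BTKN$, where $B$ must be large compared with $K$. The converse holds for every message length.
\end{remark}

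\section{Conclusion}

We studied PIR over a long sequence of requests, with an arbitrarily coded cache that is filled and refreshed from the same databases. For request-independent prefetching and $T(1-r)\leq\frac{N}{2}$, we showed that the capacity is $\frac{1}{1-r}-\frac{T}{N}$ up to an additive $\frac{T}{N(K-1)}$. For large libraries in this regime, it is asymptotically optimal to refresh a linear cache only rarely. For $T(1-r)\leq\frac{N}{13}$, adapting the cache to the requests brings no asymptotic gain either.

Three cases are not settled here: the exact capacity for finite $K$, the regime $T(1-r)>\frac{N}{2}$, and adaptive caches with $T(1-r)>\frac{N}{13}$. The last case includes small caches with two to twelve non-colluding databases. In the last two cases, our asymptotic bounds are $C_0$ and \eqref{adgeneral}.

\end{document}
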